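# Finite-Sample Causal Representation Learning from Soft Interventions Is NP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal representation learning (CRL) seeks latent causal variables and their graph from observations that mix them. With linear mixing and one soft intervention per node, linear algebra recovers the causal order from exact score functions. The finite-sample version of this method, however, depends on an eigengap that can be exponentially small in the number $n$ of latent variables. This paper shows that the obstacle is computational in the worst case.

We construct nonparametric models that satisfy the standard assumptions and in which $\mathcal O(n^9)$ samples per environment determine every ancestral relation among the intervention targets. Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm orients these relations better than a coin flip by a constant margin. This holds even if the algorithm is given all environment distributions and score differences to accuracy $2^{-\Omega(\sqrt n)}$. Recovering the latent variables up to ancestors is hard even when the graph is given.

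The results hold for two separate families. One has bounded in-degree. The other has dense graphs and nearly Gaussian, strongly log-concave distributions. On the second family, the randomized exponential time hypothesis gives a time lower bound of $2^{\Omega(n)}$.

## 1 Introduction

Causal representation learning aims to recover latent variables $Z$, and the directed acyclic graph (DAG) that relates them, from transformed observations $X$. Its basic interventional setting has a linear transformation $X=\mathbf GZ$ and one single-node soft intervention on each latent variable. In this setting, under standard non-degeneracy conditions, the graph and the variables are identifiable up to ancestors [2, 3, 4]. Identification is also constructive. Rank tests on the correlation matrices of score differences recover the causal order for nonparametric mechanisms [2].

Acartürk, Varıcı, Shanmugam and Tajer [1] gave the first finite-sample analysis of this problem. They reduce CRL to estimating score differences, at an accuracy determined by an eigengap $\eta^*$. In their experiments $\eta^*$ decays exponentially with $n$, and they identify score estimation as the bottleneck.

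Their work leaves a basic question. Suppose that polynomially many samples determine the causal structure, and that the scores have been estimated very accurately. Can the structure then be found efficiently? We show that it cannot, under standard complexity assumptions. We construct two families of models that satisfy the modeling assumptions of [1], and we prove the following for them.

- **Sample complexity.** A score-free exhaustive estimator recovers all ancestral relations from $\mathcal O(n^8(n+\log\frac1\delta))$ samples per environment, with probability $1-\delta$. Every model that fits the data to within $cn^{-4}$ in total variation has these same relations, whatever its mechanisms.

- **Latent graph recovery.** Fix $\zeta>0$. Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm recovers a $\frac12+\zeta$ fraction of the ancestral relations in expectation. A random order recovers one half. The bound holds even with a description of the distributions and score differences that is accurate to $2^{-\Omega(\sqrt n)}$.

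- **Latent variables recovery.** Under the same assumption, recovery up to ancestors is hard even when the graph is given. The hard accuracy is a constant for the family with bounded in-degree. It is of order $n^{-1/2}$ for the log-concave family.

- **Exponential time and precision.** On the log-concave family, both tasks need time $2^{\Omega(n)}$ under the randomized exponential time hypothesis (ETH). There are constants $c<C$ such that graph recovery is hard given $cn$ correct bits of the score correlation matrices, and takes polynomial time given $Cn$ bits.

Thus a problem that is easy at the population level, and easy statistically, is intractable from finite samples. Better score estimators cannot change this unless their error is superpolynomially small.

The results concern worst-case soft interventions. The log-concave family has complete DAGs, and the sparse family is not claimed to be log-concave. In both, the non-degeneracy condition of [1] holds only with a very small margin. Some near-degeneracy is unavoidable, because the rank tests of [1] need only accuracy of order $\eta^*/n$.

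**Methodology.** We build a chain of $k$ nodes whose interventions are blind, up to an error of $4^{-k}$, to one direction $u$. A Boolean variable is encoded by tilting a column of $\mathbf G$ by $+u$ or $-u$. The tilts barely change the distributions, so a reduction can generate the data without knowing them. Nevertheless, second and third moments exclude, with a polynomial margin, every pattern of tilts that violates a given formula. One Boolean variable also sets the direction of a long causal path.

**Related work.** Finite-sample upper bounds for CRL appear in [1] and, for linear latent models with multi-node interventions, in [5]. We know of no earlier computational lower bound for linear mixing with one single-node intervention per node. Learning Bayesian networks [6] and finding invariant predictors [7] are NP-hard already at the population level, whereas our population problem is easy. Score estimation can be cryptographically hard [8], whereas our learner is given the scores.

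Several ideas come from elsewhere. Our reduction simulates a distribution outside the model class that the learner cannot detect within its sample budget. Blanc et al. [9] use this principle in PAC learning. Unique satisfiability is used in [7] to obtain identifiable hard instances, and ill-conditioned designs yield computational lower bounds for sparse regression in [10]. Our estimator uses the invariance of non-descendants, a familiar principle in CRL [11].

**Notations.** We write $[n]=\{1,\dots,n\}$ and let $e_j$ be the standard basis vectors. The norm $\|\cdot\|$ is Euclidean or spectral, and $\Pi(W)$ is the orthogonal projector onto $W$. We fix a rational $\zeta\in(0,\frac12)$. The positive constants $c,C$ depend only on $\zeta$ and may change between lines.

## 2 Finite-sample data-generation process

**Latent causal model.** The vector $Z\in\mathbb R^n$ has density $\prod_m p_m(z_m\mid z_{\mathrm{pa}(m)})$ with respect to a DAG $\mathcal G$.

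**Transformation model.** We observe $X=\mathbf GZ$, where $\mathbf G\in\mathbb R^{n\times n}$ is unknown and invertible.

**Intervention model.** Environment $0$ is observational. For each node, one further environment replaces its mechanism $p_m$ by some $q_m(z_m\mid z_{\mathrm{pa}(m)})$. Latent labels are arbitrary, so we name each node after the environment that targets it.

A *model* consists of $\mathcal G$, $\mathbf G$ and the mechanisms. Its laws for $X$ are $\mathbf P=(P^0,\dots,P^n)$, and we set $\mathrm{TV}(\mathbf P,\mathbf Q)=\max_m\mathrm{TV}(P^m,Q^m)$. The data are $N$ independent samples from each $P^m$.

**Score functions.** The score differences and their correlation matrices are
$$d^m=\nabla_x\log\frac{dP^m}{dP^0},\qquad \mathbf R^m=\mathbb E_{P^0}\big[d^m(d^m)^\top\big].$$
The eigengap $\eta^*$ is the smallest nonzero eigenvalue among all sums $\sum_{m\in\mathcal M}\mathbf R^m$ with $\mathcal M\subseteq[n]$.

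A model is *regular* if its mechanisms are positive and continuously differentiable and the following condition holds.

**Assumption 1** ([1, Assumption 1]). For each $m$ and each $j\in\mathrm{pa}(m)$, the ratio $\partial_j\log(q_m/p_m)\,/\,\partial_m\log(q_m/p_m)$ is not constant.

**Proposition 1** ([1, Lemma 14]). *Consider a regular model and $0<\eta<\eta^*$. Given matrices $\hat{\mathbf R}^m$ with $\max_m\|\hat{\mathbf R}^m-\mathbf R^m\|<\min\{\eta,\eta^*-\eta\}/n$, Algorithm 1 of [1] returns a topological order of $\mathcal G$.*

That algorithm counts the eigenvalues above $\eta$ of $\mathcal O(n^2)$ matrices, so it runs in polynomial time.

## 3 Finite-sample objectives

**Definition 1** (Graph recovery). The *agreement* of a DAG $\hat{\mathcal G}$ on $[n]$ is the fraction of the ancestor–descendant pairs of $\mathcal G$ that are also ancestor–descendant pairs of $\hat{\mathcal G}$.

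**Definition 2** (Variables recovery). Let $W_m$ be the span of the columns of $\mathbf G$ indexed by $m$ and its descendants. Let $\hat W_m$ be the span of the same columns of an invertible matrix $\hat{\mathbf G}$. The *error* of $\hat{\mathbf G}$ is
$$\mathrm{err}(\hat{\mathbf G})=\max_m\|\Pi(\hat W_m)-\Pi(W_m)\|.$$

The error is zero exactly when each coordinate of $\hat{\mathbf G}^{-1}X$ is a linear combination of the corresponding latent variable and its ancestors.

These objectives are stricter than the literal definitions in [1] in two ways. First, our graph is labeled by environments, as is the output of their algorithm [1, Lemma 10]. Second, our estimated variables must jointly span the correct spaces. Their row-by-row criterion also admits nearly singular encoders.

**Computational model.** A *learner* is a randomized algorithm that reads samples to any number of bits, at unit cost per bit. We also give it an explicit description of *reference laws* $\bar{\mathbf P}$ that closely approximate $\mathbf P$. The description provides a sampler and closed-form score differences. This extra input only strengthens the lower bounds.

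## 4 Hard instances and an estimator

A *formula* $\varphi$ is a CNF with at most three literals per clause and at most three occurrences per variable. It has one distinguished variable $b$. Truth values are $\pm1$. The size $k$ is the number of variables plus the number of clauses, and we assume that it exceeds a large constant.

We give a log-concave construction (LC) and a sparse construction (SP) in parallel. Let $K=\lceil16/\zeta\rceil$, and set $n=Kk$ in LC and $n=Kk^2$ in SP.

**Nodes.** The nodes $1,\dots,n$ are laid out in the following order.

1. The *switch*, node $1$.
2. *Chains* of $k$ consecutive nodes each. LC has one chain. SP has one chain for each signed node, as defined below.
3. One *clause node* for each clause.
4. A *spacer*, and then, for each variable other than $b$, a *variable node* followed by a spacer.
5. The *path*, consisting of all remaining nodes $\alpha,\dots,n$.

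At most $\zeta n/4$ nodes lie off the path. The *signed* nodes are the variable nodes and the two endpoints $\alpha$ and $n$. Node $\alpha$ represents $b$.

**Directions.** A chain on nodes $h+1,\dots,h+k$ has the vector $u=\sum_{i=1}^k4^{i-k}e_{h+i}$. Define
$$a_m=\begin{cases}e_m-4e_{m-1}&\text{if $m$ is a chain node other than the first of its chain},\\ e_m&\text{otherwise.}\end{cases}$$
Then $\langle a_m,u\rangle=0$ for every $m$, except that $\langle a_{h+1},u\rangle=4^{1-k}$.

For a signed node $j$, let $u_j$ be $\theta$ times the vector of its chain. In LC all signed nodes share the single chain, and $\theta=\zeta/(2\lceil\sqrt n\rceil)$. In SP, $\theta=1$. For unsigned $j$, let $u_j=0$. Put
$$g_j^\pm=e_j\pm u_j .$$

**Lists.** Each node $m$ has a pair $L_m=(2g_m^+,2g_m^-)$ and a triple $L_m'$. The entries of $L_m'$ are given below and are repeated as needed to make exactly three.

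| Node $m$ | Entries of $L_m'$ |
|---|---|
| switch, chain, variable or spacer node, $m\ne\alpha-1$ | $g_m^s+4g_{m+1}^{s'}$ for all signs $s,s'$ |
| clause node | $e_m+4e_{m+1}+4g_j^s$ for each literal "$j$ has value $s$" of the clause |
| $m=\alpha-1$ | $e_m+4g_\alpha^+$ and $e_m+4g_n^-$ |
| path node | the *forward* entry $g_m^++4g_{m+1}^+$ and the *backward* entry $g_m^-+4g_{m-1}^-$, omitting any summand whose index is off the path |

Every entry of $L'_m$ has the form
$$g=g_m^{s_m}+4\sum_{j\in J}g_j^{s_j},\qquad m\notin J, \tag{1}$$
and at most one node of $J\cup\{m\}$ is signed. If $J$ contains a chain node, then $g=e_m+4e_{m+1}$.

**Gates.** Each list $L$ has two functions $\chi_L,\psi_L:\mathbb R\to[0,1]$. In LC they all equal $1$, and we set $\mathbf B=\mathbf I$.

In SP, let $(\mathbf Bx)_i=x_i-x_{i+1}/4$ if $i$ is a chain node other than the last of its chain, and let $(\mathbf Bx)_i=x_i$ otherwise. Then $\mathbf Bu$ is the basis vector of the last node of the chain. The *footprint* of a list $L$ is the union of the supports of $\mathbf Bg$ over $g\in L$.

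Footprints have bounded size, and each coordinate lies in boundedly many of them. Hence we can greedily color the lists of nodes $2,\dots,n$ with an absolute number of colors so that:

- lists of the same color have disjoint footprints;
- no color is used both by a chain node and by a non-chain node.

For each color $s$, fix even, $1$-periodic, piecewise polynomial $C^2$ functions $\chi_s,\psi_s$ with values in $[0,1]$. The $\chi_s$ have disjoint supports, $\chi_s=1$ on the support of $\psi_s$, and $\psi_s=1$ on some interval. Each list uses the functions of its color. The lists of the switch use $\chi_L=\psi_L=1$.

**Reference laws.** Let $\xi\sim\mathcal N(0,\mathbf I)$. Attach an independent uniform sign $\beta_g$ to each of the $5n$ list entries. The law $\bar P^0$ is that of
$$X=\sigma\mathbf B^{-1}\xi+\sum_L\chi_L(\sigma\xi_1)\sum_{g\in L}\beta_g\,g. \tag{2}$$
For $m\in[n]$, let $d\bar P^m/d\bar P^0=\bar r_m=1+\lambda f_m$, where
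$$f_m(x)=\psi_{L_m}(x_1)\cos\big(\tfrac\pi4a_m^\top x\big)+\psi_{L_m'}(x_1)\sin\big(\tfrac\pi2a_m^\top x\big). \tag{3}$$
In SP we take $\sigma=1$ and $\lambda=1/8$. In LC, $\sigma$ is a large constant and $\lambda\le1/8$ is a small constant, both fixed in Appendix C.

These laws are computed from $\varphi$ without solving it. They can be sampled in polynomial time, using rejection sampling for $m\ge1$.

**Exact models.** An assignment $t$ of signs to the signed nodes is *admissible* if it satisfies $\varphi$ and $t_n=t_\alpha$. Let $\prec_t$ be the numerical order if $t_\alpha=+1$. If $t_\alpha=-1$, let it be the same order with the path reversed. Let $\mathbf G_t$ have columns $g_j^{t_j}$, which equal $e_j$ for unsigned $j$.

For admissible $t$, the model $M(\varphi,t)$ has mixing matrix $\mathbf G_t$ and observational latent vector $Z=\mathbf G_t^{-1}X$, where $X\sim\bar P^0$. Its DAG follows $\prec_t$. The DAG is complete in LC and is specified by Lemma 4 in SP. The mechanisms $p_m$ are the conditional densities of $Z$, and $q_m=p_mr_m$, where
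$$r_m(z)=1+\lambda\big(1+4^{-k}\sin S_m\big)f_m(z),\qquad S_m=\sum_{j\in\mathrm{pa}(m)}z_j. \tag{4}$$
The term $4^{-k}\sin S_m$ serves only to enforce Assumption 1.

The families $\mathcal F_{\rm LC}$ and $\mathcal F_{\rm SP}$ consist of the models $M(\varphi,t)$ for which $\varphi$ has exactly one satisfying assignment.

**Algorithm 1 – Minimum discrepancy.** A *candidate* is a total order $\prec$ on $[n]$ together with an invertible matrix $\hat{\mathbf G}$. Let $\hat W_m=\mathrm{span}\{\hat{\mathbf G}e_j:j\succeq m\}$. The *discrepancy* of the candidate on laws $\mathbf Q$ is
$$D(\prec,\hat{\mathbf G};\mathbf Q)=\max_{m\in[n]}\ \sup_{v\perp\hat W_m,\ y\in\mathbb R}\big|Q^m(v^\top X\le y)-Q^0(v^\top X\le y)\big|. \tag{5}$$
The algorithm returns a candidate that minimizes the discrepancy on the empirical laws. It uses neither scores nor any knowledge of the families.

## 5 Complexity analysis

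Three lemmas describe the construction. The first shows that the lists are visible in low-order moments.

**Lemma 1** (Moments). *There are numbers $\mu_m,\mu_m'$ with absolute values in $[c,C]$ such that, for every $v\in\mathbb R^n$,*
$$\mathbb E_{\bar P^0}\big[(\bar r_m-1)\langle v,X\rangle^j\big]=\begin{cases}0&j=0,1,\\ \mu_m\prod_{g\in L_m}\langle v,g\rangle&j=2,\\ \mu_m'\prod_{g\in L_m'}\langle v,g\rangle&j=3.\end{cases}$$

The case $j=0$ confirms that each $\bar P^m$ is a probability law. The next two lemmas show that the candidates fitting $\bar{\mathbf P}$ correspond to satisfying assignments.

**Lemma 2** (Completeness). *For every admissible $t$, $M(\varphi,t)$ is a regular model. Its laws and score differences satisfy*
$$\mathrm{TV}(\mathbf P,\bar{\mathbf P})\le2^{-k},\qquad\max_m\|d^m-\nabla\log\bar r_m\|_{L^2(P^0)}\le2^{-k}.$$

**Lemma 3** (Soundness). *Suppose that a candidate has $D=D(\prec,\hat{\mathbf G};\bar{\mathbf P})\le cn^{-4}$. Then there is an admissible $t$ such that $\prec$ equals $\prec_t$ and*
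$$\max_m\big\|\Pi(\hat W_m)-\Pi\big(\mathrm{span}\{g_j^{t_j}:j\succeq m\}\big)\big\|\le C\sqrt n\,D^{1/4}.$$

We next record that the instances are well behaved.

**Theorem 1** (Regularity). *Every model in either family is regular. Its mixing matrix and all its covariance matrices have condition number at most $C$. Each intervention satisfies $\frac12\le q_m/p_m\le\frac32$ and changes the variance of its target by at least $c$. Moreover:*

1. *In $\mathcal F_{\rm SP}$, all in-degrees are bounded by an absolute constant.*
2. *In $\mathcal F_{\rm LC}$, $\|\mathbf G-\mathbf I\|\le\zeta$, and the density $p_X^m$ of every environment satisfies $\|\sigma^2\nabla^2\log p_X^m(x)+\mathbf I\|\le\zeta$ for all $x$.*

**Sample complexity results.** The models are identified by polynomially many samples, even against competitors with arbitrary mechanisms.

**Theorem 2** (Sample complexity). *Let $M(\varphi,t)$ belong to either family.*

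1. *The transitive closure of its graph is $\prec_t$. Every $n$-node model, regular or not, whose laws are within total variation $cn^{-4}$ of its laws has the same transitive closure.*
2. *Let $\epsilon\ge2^{-k/5}$ and $\delta\in(0,1)$, and suppose that*
$$N\ge C\max\{n^8,\ n^4\epsilon^{-8}\}\,\big(n+\log\tfrac1\delta\big).$$
*Then, with probability at least $1-\delta$, Algorithm 1 returns $\prec_t$ and a matrix with $\mathrm{err}(\hat{\mathbf G})\le\epsilon$.*

**Computational results.** Consider two tasks.

- **Graph task.** Output a DAG whose expected agreement is at least $\frac12+\zeta$.
- **Variables task.** Given also the true graph, output $\hat{\mathbf G}$ with $\mathrm{err}(\hat{\mathbf G})\le\theta/10$, with probability at least $2/3$.

Recall that $\theta=1$ in $\mathcal F_{\rm SP}$ and $\theta=\Theta(n^{-1/2})$ in $\mathcal F_{\rm LC}$. Randomized ETH states that, for some $\gamma>0$, no randomized algorithm solves 3-SAT on $p$ variables in time $\mathcal O(2^{\gamma p})$.

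**Theorem 3** (Computational complexity). *Fix either family and either task. Learners receive samples and the description of $\bar{\mathbf P}$, and must solve the task on all sufficiently large models of the family.*

1. *If a polynomial-time learner exists, then $\mathsf{NP}=\mathsf{RP}$.*
2. *Under randomized ETH, there is $c'>0$ such that no learner runs in time $2^{c'k}$. The lower bound is $2^{\Omega(n)}$ for $\mathcal F_{\rm LC}$ and $2^{\Omega(\sqrt n)}$ for $\mathcal F_{\rm SP}$.*

Checking whether a causal representation exists is hard as well.

**Corollary 1** (Model checking). *Given the description of $\bar{\mathbf P}$, in either construction, it is NP-hard to distinguish two cases: some regular model is within total variation $2^{-k}$ of $\bar{\mathbf P}$, or every $n$-node model is at distance at least $cn^{-4}$.*

Finally, we locate the score accuracy at which the problem becomes easy.

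**Theorem 4** (Precision threshold). *Every model in $\mathcal F_{\rm LC}$ has $2^{-Cn}\le\eta^*\le2^{-cn}$. On this family:*

1. *Theorem 3 still holds if the learner also receives worst-case approximations of the matrices $\mathbf R^m$ with error at most $2^{-cn}$.*
2. *From approximations with error at most $2^{-Cn}$, the transitive closure can be computed in polynomial time.*

## 6 Conclusion

For linear mixing with one soft intervention per node, identifiability, polynomial sample complexity and accurate scores do not together imply efficient learning, unless $\mathsf{NP}=\mathsf{RP}$. On the log-concave family, the eigengap of [1] is exponentially small although polynomially many samples suffice. Under randomized ETH, every algorithm needs time $(1/\eta^*)^{\Omega(1)}$ there. On these instances the eigengap therefore reflects a computational cost.

Our interventions are soft and leave the means essentially unchanged. The results do not cover hard interventions or randomly drawn models. We have not optimized the exponents in Theorem 2.

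# Appendices

## A Proof structure

Appendix B computes the moments of the reference laws. Appendix C verifies the exact models, and Appendix D proves soundness. Appendices E and F derive the statistical and computational results. Appendix G treats the eigengap. The following facts are used throughout.

**Mixing matrices.** Let $\mathbf U$ have columns $u_j$. Then $\|\mathbf U\|\le2$, and $\|\mathbf U\|\le\zeta$ in LC. Each $u_j$ is supported on chain nodes, and the columns of $\mathbf U$ at chain nodes vanish. Hence, for any signs $t$,
$$\mathbf G_t^{\pm1}=\mathbf I\pm\mathbf U\,\mathrm{diag}(t),\qquad\|\mathbf G_t^{\pm1}\|\le3,\qquad\mathbf G_t^{-1}g_j^s=e_j+(s-t_j)u_j. \tag{6}$$

**Moment bounds.** Let $\boldsymbol\Gamma$ have the $5n$ list entries as columns. We can write $\boldsymbol\Gamma=\boldsymbol\Gamma_0+\mathbf U\boldsymbol\Gamma_1$, where $\boldsymbol\Gamma_0$ and $\boldsymbol\Gamma_1$ have bounded entries and boundedly many nonzero entries in each row and column. Thus $\|\boldsymbol\Gamma\|$ is at most an absolute constant. Also $\|\mathbf B-\mathbf I\|\le1/4$. Khintchine's inequality, applied conditionally on $\xi$, gives
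$$\mathbb E|\langle v,X\rangle|^{12}\le C\qquad\text{for all unit }v. \tag{7}$$
This holds under $\bar P^0$, and therefore under every law whose density with respect to $\bar P^0$ is at most $3/2$.

**The switch.** Only the lists of node $1$ have nonzero first coordinates, and these coordinates are integers. So $X_1-\sigma\xi_1$ is an integer, and each gate takes the same value at $X_1$ as at $\sigma\xi_1$. Also $(\mathbf G_t^{-1}x)_1=x_1$.

## B Moments of the reference laws

*Proof of Lemma 1.* The definitions give
$$\langle a_m,g\rangle=2\ \text{ for }g\in L_m,\qquad\langle a_m,g\rangle=1\ \text{ for }g\in L_m'. \tag{8}$$
For an entry $g$ of any other node's lists, $\langle a_m,g\rangle$ is within $4^{2-k}$ of $4\mathbb Z$. Indeed, apart from a multiple of $u_j$, such an entry has integer coordinates, and its $m$-th coordinate is $0$ or $4$.

Let $(L,\omega)$ be $(L_m,\frac\pi4a_m)$ or $(L_m',\frac\pi2a_m)$. By (8), $\langle\omega,g\rangle=\pi/2$ for all $g\in L$. Let $X'$ be the sum (2) without the terms of $L$. On the event $\psi_L(X_1)\ne0$, which depends only on $\xi_1$, we have $X=X'+\sum_{g\in L}\beta_gg$. Since $e^{i\pi\beta_g/2}=i\beta_g$, on this event
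$$e^{i\omega^\top X}=i^{|L|}e^{i\omega^\top X'}\prod_{g\in L}\beta_g .$$
Expand $\langle v,X\rangle^j$ and average over these signs. Only monomials containing all of them survive, so
$$\mathbb E\big[\psi_L\langle v,X\rangle^je^{i\omega^\top X}\big]=\begin{cases}0&j<|L|,\\ |L|!\;i^{|L|}\kappa_L\prod_{g\in L}\langle v,g\rangle&j=|L|,\end{cases} \tag{9}$$
where $\kappa_L=\mathbb E[\psi_Le^{i\omega^\top X'}]$.

For $m\ne1$, the variable $\omega^\top\mathbf B^{-1}\xi$ is independent of $\xi_1$. Moreover, each $\chi_{L'}$ is constantly $0$ or constantly $1$ on the event $\psi_L\ne0$. Therefore
$$\kappa_L=\mathbb E[\psi_L]\;e^{-\sigma^2\|\mathbf B^{-\top}\omega\|^2/2}\prod_g\cos\langle\omega,g\rangle,$$
where the product runs over the entries of the other lists whose gate is $1$. The same formula holds for $m=1$, because the lists of all other nodes are then orthogonal to $\omega$.

The other list of node $m$ contributes a factor of modulus at least $2^{-3/2}$. Each of the remaining at most $5n$ cosines has modulus at least $1-C16^{-k}$. Hence $\kappa_L$ is real and $c\le|\kappa_L|\le1$.

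Take the real part of (9) for $L_m$ and the imaginary part for $L_m'$. The only remaining term is the cosine term with $j=3$. It vanishes because $X$ and $-X$ have the same law and the gates are even. The lemma follows with $\mu_m=-2\lambda\kappa_{L_m}$ and $\mu'_m=-6\lambda\kappa_{L'_m}$. ∎

## C The exact models

### C.1 Sparse factorization

**Lemma 4.** *In SP, for admissible $t$, the law of $Z=\mathbf G_t^{-1}X$ under $\bar P^0$ factorizes over a DAG that follows $\prec_t$ and has in-degrees bounded by an absolute constant. The DAG contains all edges $1\to m$ and all edges $m-1\to m$ within chains. It is computable in polynomial time from $\varphi$ and $t_\alpha$.*

*Proof.* Let $\phi$ be the standard normal density on $\mathbb R^n$. The vector $Y=\mathbf BX$ has density
$$y\mapsto\mathbb E_\beta\,\phi\Big(y-\sum_L\chi_L(y_1)\sum_{g\in L}\beta_g\mathbf Bg\Big).$$
Fix $y_1=z_1$, and choose a color $s$ such that the gates of all other colors vanish there. The density is then a product, with one factor for each footprint of color $s$ and one for each remaining coordinate. The lists of the switch involve only $y_1$ and $y_2$, so they merely modify the factor containing $y_2$.

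For signed $j$, let $j^\circ$ be the last node of its chain. In latent coordinates,
$$y_i=z_i-z_{i+1}/4\ \text{ for non-last chain nodes }i,\qquad y_{j^\circ}=z_{j^\circ}+t_jz_j,$$
and $y_i=z_i$ otherwise. Let the graph $H_s$ join two nodes of $\{2,\dots,n\}$ if their latent coordinates occur in a common factor. It does not depend on $t$.

Take the connected component of $m$ in the subgraph of $H_s$ induced on $\{j\succeq_t m\}$. Let $\partial_s(m)$ be the set of predecessors of $m$ adjacent to this component. This set separates $m$ from its other predecessors in $H_s$. Hence the conditional law of $Z_m$ given its predecessors depends only on $z_1$ and $z_{\partial_s(m)}$.

For $m\ne1$, set $\mathrm{pa}(m)=\{1\}\cup\bigcup_s\partial_s(m)$. This includes the required edges. It remains to bound $|\partial_s(m)|$.

*Colors of chain nodes.* Give each signed node $j$ the position $j^\circ$, and give every other node its own index as position. Edges join positions that differ by at most $3$, so degrees are bounded and no two signed nodes are adjacent. The only unsigned nodes that have neighbors are chain nodes and the first clause node.

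If $m$ is one of these unsigned nodes, every node in its component has position at least $m-3$. Thus $\partial_s(m)\subseteq\{m-6,\dots,m-1\}$. Any other $m$ has no neighbor after it in $\prec_t$, so $\partial_s(m)$ is just its set of neighbors.

*Other colors.* A footprint contains $j$ if and only if it contains $j^\circ$. So each component of $H_s$ consists of a bounded core, with chains attached as pendant paths at their last nodes. The core is a footprint, a pair $\{j,j^\circ\}$, or a single node.

A predecessor $i$ of $m$ outside the core has neighbors only among $i\pm1$. It can be adjacent to a node $\succeq_t m$ only if $i=m-1$. Thus $\partial_s(m)$ lies in the core together with $m-1$. ∎

### C.2 Proof of Lemma 2

**Valid interventions.** The densities of the initial segments of $Z$ are finite Gaussian mixtures whose means are $C^2$ functions of $z_1$. So each $p_m$ is positive and $C^2$. The function $r_m$ is $C^2$, takes values in $[\frac12,\frac32]$, and depends only on $z_m$ and $z_{\mathrm{pa}(m)}$. To show that $q_m=p_mr_m$ is a conditional density, it suffices by continuity to prove
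$$\mathbb E[f_m(Z)\mid Z_j,\ j\prec_t m]=0. \tag{10}$$

The list $L_m$ contains $2g_m^{t_m}$, which $\mathbf G_t^{-1}$ maps to $2e_m$. On the event $\psi_{L_m}\ne0$, flip the sign attached to this entry. The predecessors of $Z_m$ and the gates do not change, while $a_m^\top Z$ changes by $\pm4$. This negates the cosine term of $f_m(Z)$.

Since $t$ is admissible, $L_m'$ contains an entry (1) whose signs agree with $t$ and for which every node of $J$ follows $m$. For a clause node, take a true literal. For node $\alpha-1$ and the path nodes, take the entry matching $t_\alpha$. For any other node, take the entry whose signs agree with $t$.

By (6), $\mathbf G_t^{-1}$ maps this entry to $e_m+4\sum_{j\in J}e_j$. On the event $\psi_{L_m'}\ne0$, flipping its sign leaves the predecessors and gates unchanged and changes $a_m^\top Z$ by $\pm2$. This negates the sine term. Both flips preserve the underlying probability measure, so (10) follows.

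**Assumption 1.** Let $m\ne1$, and restrict $z_1$ to an open interval on which $\psi_{L_m}=1$. There $\psi_{L_m'}$ is constantly $0$ or constantly $1$. So $f_m=F(T)$, where $T=a_m^\top z$ and $F$ is a nonconstant periodic function. For a parent $j$,
$$\frac{\partial_j\log r_m}{\partial_m\log r_m}=(a_m)_j+\frac{4^{-k}\cos S_m}{1+4^{-k}\sin S_m}\cdot\frac{F(T)}{F'(T)}.$$
Fix the parents so that $\cos S_m\ne0$, and vary $z_m$. The ratio is not constant, because $F$ is not an exponential.

**Closeness.** We have $P^0=\bar P^0$. By (6),
$$\|\mathbf G_t^{-\top}a_m-a_m\|=\|\mathbf U^\top a_m\|\le4^{1-k}.$$
The function $f_m$ depends only on $(x_1,a_m^\top x)$ and has bounded first and second derivatives. Also $\|\nabla_xS_m\|\le3\sqrt n$. Therefore $\Delta_m(x)=r_m(\mathbf G_t^{-1}x)-\bar r_m(x)$ satisfies
$$|\Delta_m(x)|+\|\nabla\Delta_m(x)\|\le C4^{-k}(\sqrt n+\|x\|). \tag{11}$$
Both likelihood ratios are at least $\frac12$, $\|\nabla\bar r_m\|\le C$, and $\mathbb E\|X\|^2\le Cn$ by (7). So both errors in the lemma are at most $C\sqrt n\,4^{-k}\le2^{-k}$. ∎

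### C.3 Proof of Theorem 1

Regularity is Lemma 2, and the in-degree bound is Lemma 4. The claims about $\mathbf G$ follow from (6). The covariance under $P^0$ lies between $\sigma^2\mathbf B^{-1}\mathbf B^{-\top}$ and $C\mathbf I$. The bounds on $r_m$ transfer this, up to constants, to every environment.

Let $v$ be row $m$ of $\mathbf G_t^{-1}$. By (6), $\langle v,g\rangle=2$ for both entries $g$ of $L_m$. Lemma 1 shows that passing from $\bar P^0$ to $\bar P^m$ changes the variance of $Z_m$ by $4\mu_m$. By (7) and (11), replacing $\bar P^m$ with $P^m$ alters this by $o(1)$.

It remains to bound the Hessians in LC. We split the Gaussian noise, in the spirit of [13]. For $\sigma^2>2\|\boldsymbol\Gamma\|^2$, write
$$X=\boldsymbol\Gamma(\beta+\sqrt2\,\xi')+\xi'',\qquad\xi'\sim\mathcal N(0,\mathbf I),\quad\xi''\sim\mathcal N(0,\sigma^2\mathbf I-2\boldsymbol\Gamma\boldsymbol\Gamma^\top),$$
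with $\beta,\xi',\xi''$ independent. Each coordinate of $\beta+\sqrt2\xi'$ has density proportional to $e^{-y^2/4}\cosh(y/2)$. Its negative logarithm has second derivative at least $1/4$.

We use the following result [12, Theorem 4.3]. If a density equals that of $\mathcal N(0,\boldsymbol\Sigma)$ times a log-concave function, then its image under a surjective linear map $\mathbf A$ has the same form with covariance $\mathbf A\boldsymbol\Sigma\mathbf A^\top$. Here this gives the first inequality in
$$(\sigma^2\mathbf I+2\boldsymbol\Gamma\boldsymbol\Gamma^\top)^{-1}\preceq-\nabla^2\log p_X^0\preceq\sigma^{-2}\mathbf I.$$
The second holds because $p_X^0(x)e^{\|x\|^2/(2\sigma^2)}$ is log-convex.

Finally, $\|\nabla_x^2\log r_m\|\le C_0\lambda(1+n4^{-k})$ for an absolute constant $C_0$. Choose $\sigma$ large, and then $\lambda$ small, in terms of $\zeta$. ∎

## D Guarantees under bounded discrepancy

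*Proof of Lemma 3.*

**Step 1: Each list has an entry near $\hat W_m$.** Let $v\perp\hat W_m$ be a unit vector. The distribution functions of $\langle v,X\rangle$ under $\bar P^m$ and $\bar P^0$ differ at $y$ by at most $\min\{D,C|y|^{-12}\}$, by (5) and (7). For $j\in\{2,3\}$, their $j$-th moments therefore differ by at most
$$\int j|y|^{j-1}\min\{D,C|y|^{-12}\}\,dy\le CD^{3/4}.$$
By Lemma 1, both lists $L$ of node $m$ satisfy $\prod_{g\in L}|\langle v,g\rangle|\le CD^{3/4}$.

Project the entries of $L$ onto $\hat W_m^\perp$. If some projection is zero, that entry lies in $\hat W_m$. Otherwise, draw $v$ uniformly from the unit sphere in the span of the projections, which has dimension at most three. For each entry,
$$\mathbb P\big(|\langle v,g\rangle|<\tfrac14\mathrm{dist}(g,\hat W_m)\big)\le\tfrac14 .$$
So some $v$ avoids all of these events. Consequently each list contains an entry within distance $\rho=CD^{1/4}$ of $\hat W_m$.

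**Step 2: The pairs determine the subspaces.** Choose signs $t$ with $\mathrm{dist}(g_m^{t_m},\hat W_m)\le\rho$ for all $m$. Put $W_m=\mathrm{span}\{g_j^{t_j}:j\succeq m\}$.

By (6), a unit vector in $W_m$ is a combination of these columns with coefficients of $\ell_1$-norm at most $3\sqrt n$. Since $\hat W_j\subseteq\hat W_m$ for $j\succeq m$, that vector is within $3\sqrt n\rho$ of $\hat W_m$. The two subspaces have the same dimension, so
$$\|\Pi(W_m)-\Pi(\hat W_m)\|\le3\sqrt n\,\rho. \tag{12}$$

**Step 3: The triples constrain the order and the signs.** For each $m$, select an entry $g\in L_m'$ within $\rho$ of $\hat W_m$. By (12), it is within $C\sqrt n\rho$ of $W_m$. The vectors in $\mathbf G_t^{-1}W_m$ are supported on $\{j\succeq m\}$. Hence
$$|(\mathbf G_t^{-1}g)_i|\le C\sqrt n\,\rho<\theta\qquad\text{for all }i\prec m. \tag{13}$$
The last inequality holds when the constant in $D\le cn^{-4}$ is small enough.

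Write $g$ as in (1). By (6),
$$\mathbf G_t^{-1}g=e_m+4\sum_{j\in J}e_j+\nu\,(s_{j^*}-t_{j^*})\,u_{j^*}.$$
Here $j^*$ is the signed node of $J\cup\{m\}$ and $\nu\in\{1,4\}$. The last term is absent if there is no signed node. It is supported on chain nodes, and it is absent whenever $J$ contains a chain node. Thus (13) implies two rules.

- **(a)** Every $j\in J$ satisfies $j\succ m$, since the $j$-th coordinate equals $4$.
- **(b)** If all chain nodes precede $m$, then $s_{j^*}=t_{j^*}$. Otherwise the coordinate at the last node of the chain of $j^*$ would have modulus at least $2\theta$.

**Step 4: Conclusion.** Rule (a) gives $1\prec2\prec\dots\prec\alpha-1$. Rule (b) then applies to every clause node, so each clause has a literal that is true under $t$.

Suppose that node $\alpha-1$ selects $e_{\alpha-1}+4g_\alpha^+$. Then $\alpha-1\prec\alpha$ and $t_\alpha=+1$. By (b), node $\alpha$ selects its forward entry, so $\alpha\prec\alpha+1$.

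Whenever $m-1\prec m$ for two path nodes, rule (a) forbids the backward entry at $m$. By induction, every path node selects its forward entry, and the path is in increasing order. Rule (b) at node $n$ gives $t_n=+1$.

If node $\alpha-1$ selects $e_{\alpha-1}+4g_n^-$ instead, the symmetric argument shows that the path is reversed and $t_n=t_\alpha=-1$. In both cases $t$ is admissible and $\prec$ equals $\prec_t$. The subspace bound is (12). ∎

## E Sample complexity

Take any model, its mixing matrix, and any topological order of its graph. This candidate has discrepancy zero on the model's laws. Indeed, if $v\perp\hat W_m$, then $v^\top X$ is a function of the predecessors of $m$, whose joint law is unaffected by intervention $m$.

Let $h(\mathbf P,\mathbf Q)$ be the largest difference $|P^m(A)-Q^m(A)|$ over environments $m$ and half-spaces $A$. Then $h\le\mathrm{TV}$, and for every candidate
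$$|D(\cdot\,;\mathbf P)-D(\cdot\,;\mathbf Q)|\le2h(\mathbf P,\mathbf Q). \tag{14}$$

*Proof of Theorem 2.* For part 1, let $M'$ be a model within $cn^{-4}$ of $M(\varphi,t)$, possibly $M(\varphi,t)$ itself. By Lemma 2 and (14), any topological order of $M'$, together with its mixing matrix, has discrepancy at most $2cn^{-4}+2^{1-k}$ on $\bar{\mathbf P}$.

The admissible assignment is unique, so Lemma 3 forces this order to be $\prec_t$ when $c$ is small. A DAG with a unique topological order has that order as its transitive closure.

For part 2, half-spaces in $\mathbb R^n$ have VC dimension $n+1$. The VC and bounded-difference inequalities [14, Chapters 2–4] and a union bound show that, with probability at least $1-\delta$, the empirical laws satisfy
$$h(\hat{\mathbf P},\mathbf P)\le h_N:=C\sqrt{(n+\log(1/\delta))/N}.$$
The true candidate then has empirical discrepancy at most $2h_N$, and so does the minimizer. By (14), the minimizer has discrepancy at most $4h_N+2^{1-k}$ on $\bar{\mathbf P}$. The conditions on $N$ and $\epsilon$ make this at most $c\min\{n^{-4},\epsilon^4n^{-2}\}$. Lemma 3 completes the proof. ∎

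## F Computational lower bounds

We use three published results. *Unique 3-SAT* is 3-SAT under the promise of at most one satisfying assignment.

- If Unique 3-SAT has a randomized polynomial-time algorithm, then $\mathsf{NP}=\mathsf{RP}$ [15].
- For each $\gamma>0$, a 3-CNF on $p$ variables can be written, in time $2^{\gamma p}\mathrm{poly}(p)$, as a disjunction of at most $2^{\gamma p}$ 3-CNFs on the same variables, each with $\mathcal O_\gamma(p)$ clauses [16].
- If Unique 3-SAT has randomized algorithms running in time $\mathcal O(2^{\gamma p})$ for every $\gamma>0$, then so does 3-SAT [17].

Any 3-CNF can be converted to a formula in our sense, with linear growth in size. Give each occurrence of a variable its own copy, and join the copies by a cycle of implications [18]. This preserves the number of satisfying assignments.

*Proof of Theorem 3.* Suppose that a learner solves one of the tasks in time $T\le2^{k/2}$. Given a formula with at most one satisfying assignment, we construct $\bar{\mathbf P}$ and run the learner for at most $T$ steps on samples from it. The requested bits of each sample can be simulated to total variation $2^{-k}$ in time $\mathrm{poly}(n,T)$.

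Suppose that the formula is satisfiable. By Lemma 2, the simulated run is within total variation $T2^{1-k}=o(1)$ of a run on $M(\varphi,t)$.

*Graph task.* All $\binom n2$ pairs of nodes are ancestrally related, by Theorem 2. At most a $\zeta/2$ fraction of the pairs contain a node off the path. Choose a uniformly random pair of path nodes and a topological order of the output DAG. This order ranks the pair correctly with probability at least $\frac12+\frac\zeta2-o(1)$.

The correct ranking of any such pair reveals the value $t_\alpha$ of $b$. A majority vote over $\mathcal O(\log k)$ independent runs finds this value with error probability at most $1/(3k)$. Letting each variable serve as $b$ in turn yields the whole assignment.

*Variables task.* The graph is computable from $\varphi$ and $t_\alpha$, so we run the learner with both possible graphs. Consider the run with the correct one, and suppose that it succeeds.

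Let $m$ be the first clause node and let $j$ be a signed node. Then $g_j^{t_j}\in W_m$. By (6), the vector $\mathbf G_t^{-1}g_j^{-t_j}$ has a chain coordinate of modulus $2\theta$, so $\mathrm{dist}(g_j^{-t_j},W_m)\ge2\theta/3$.

Both vectors $g_j^\pm$ have norm below $2$, and $\|\Pi(\hat W_m)-\Pi(W_m)\|\le\theta/10$. So $g_j^{t_j}$ is within $\theta/5$ of $\hat W_m$, while $g_j^{-t_j}$ is at distance at least $7\theta/15$. This reveals every $t_j$.

In both tasks we accept only if the recovered assignment satisfies the formula. This decides formulas with at most one satisfying assignment in time $\mathrm{poly}(T,k)$, with one-sided error. Part 1 follows from [15].

For part 2, suppose that learners with $T=2^{c'k}$ exist for every $c'>0$. Apply [16] to an instance of Unique 3-SAT on $p$ variables. Each resulting formula has at most one satisfying assignment and has size $\mathcal O_\gamma(p)$ after conversion. Taking $c'$ small in terms of $\gamma$ solves the instance in time $2^{2\gamma p}\mathrm{poly}(p)$. Since $\gamma$ is arbitrary, [17] contradicts randomized ETH. ∎

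*Proof of Corollary 1.* If $\varphi$ is satisfiable, Lemma 2 gives a regular model within $2^{-k}$ of $\bar{\mathbf P}$. Conversely, a model within $cn^{-4}$ gives, by (14), a candidate of discrepancy at most $2cn^{-4}$. For small $c$, Lemma 3 then shows that $\varphi$ is satisfiable. ∎

## G The eigengap

*Proof of Theorem 4.* In LC we have $f_m(z)=F(T)$, where $T=a_m^\top z$ and $F(T)=\cos\frac{\pi T}4+\sin\frac{\pi T}2$. Let $w_m$ be the indicator vector of the predecessors of $m$. Put $S=w_m^\top z$ and $\tau=4^{-k}$. Then
$$\nabla_z\log r_m=\frac{\lambda}{r_m}\Big[(1+\tau\sin S)F'(T)\,a_m+\tau\cos(S)F(T)\,w_m\Big].$$
Let $\mathbf R_Z^m$ be the correlation matrix of this vector, so that $\mathbf R^m=\mathbf G_t^{-\top}\mathbf R_Z^m\mathbf G_t^{-1}$.

**Bounds on $\eta^*$.** For $m\ne1$, coordinates $1$ and $m$ show that $\|xw_m+ya_m\|^2\ge x^2+y^2$. Hence $(S,T)$ is the sum of a Gaussian vector with covariance at least $c\mathbf I$ and an independent vector. Modulo the periods $(2\pi,8)$, its density is therefore at least $c$.

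The functions $(1+\tau\sin S)F'(T)$ and $\cos(S)F(T)$ are orthogonal under the uniform law on this torus, and their norms are at least $c$. It follows that
$$c\tau^2\mathbf A_m\preceq\mathbf R_Z^m\preceq C\mathbf A_m,\qquad\mathbf A_m=a_ma_m^\top+w_mw_m^\top. \tag{15}$$
For $m=1$ we have $w_1=0$, and (15) follows from the same argument applied to $T$ alone.

Let $\mathbf D$ subtract from each coordinate the next coordinate in $\prec_t$, leaving the last one unchanged. It is invertible, and $\|\mathbf D\|\le2$. The vectors $\mathbf Dw_m$, $m\ne1$, are distinct basis vectors. For any $\mathcal M\subseteq[n]$, the matrix
$$\mathbf D\Big(\sum_{m\in\mathcal M}\mathbf A_m\Big)\mathbf D^\top$$
is therefore a positive semidefinite integer matrix of norm at most $C$. The product of its nonzero eigenvalues is a positive integer, so each of them is at least $C^{-n}$. Undoing the two congruences and using (15) gives $\eta^*\ge c\tau^2C^{-n}\ge2^{-C'n}$ for a constant $C'$.

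For $m\ne1$, the matrix $\mathbf R_Z^m$ has rank two, and its quadratic form on unit vectors orthogonal to $a_m$ is at most $Cn\tau^2$. Hence $\eta^*\le Cn\tau^2\le2^{-cn}$.

**Part 2.** Apply Proposition 1 with $\eta=2^{-C'n-1}$. The resulting order is the transitive closure, by Theorem 2.

**Part 1.** By Lemma 2, $\mathbf R^m$ is within $C2^{-k}$ of
$$a_ma_m^\top\;\mathbb E_{\bar P^0}\bigg[\Big(\frac{\lambda F'}{1+\lambda F}\Big)^2(a_m^\top X)\bigg].$$
Since $|\lambda F|\le1/4$, the integrand is within $2^{-k}$ of a trigonometric polynomial of degree $\mathcal O(k)$, obtained by truncating the power series of $(1+\lambda F)^{-2}$. The expectation of this polynomial is computable in polynomial time from the characteristic function of $\bar P^0$,
$$\omega\mapsto e^{-\sigma^2\|\omega\|^2/2}\prod_g\cos\langle\omega,g\rangle .$$
Thus the reduction of Appendix F can itself supply each $\mathbf R^m$ to accuracy $C2^{-k}\le2^{-cn}$, and its conclusions are unchanged. ∎
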